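# Probabilistic Information Capacity of Hopfield Associative Memory at Superlinear Loads

Claude

*Autonomous unpublished manuscript*

#### Abstract

Let $\mathbf P(\mathbf S_m)$ be the probability that Hebb's rule makes $m$ random binary patterns simultaneously stable in a Hopfield network with $n$ neurons and no self-connections. For even $n$ and $n(\log n)^7\le m\le n^{O(1)}$, with either $0/1$ or $\pm1$ neurons, we prove that

$$\log\frac1{\mathbf P(\mathbf S_m)}=\frac{n^2}{4}\log\frac mn+\frac m2\log n+O(n^2\log\log n+m).$$

We also prove a discontinuous transition in what the rule can store with high probability. In a pool of $n^\gamma$ random patterns, with $n$ even, the largest subset that the rule stores exactly has size $n^{1+o(1)}$ for $1\le\gamma\le5/2$ and size $n^{\gamma-1/2+o(1)}$ for $\gamma>5/2$. Above the transition, Hebb's rule is within a logarithmic factor of the best symmetric weights. The upper bound on $\mathbf P(\mathbf S_m)$ comes from a collapse of the spectrum of the connection matrix. The lower bound comes from an annealing process that provably keeps the patterns pseudorandom.

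## 1. Introduction

An associative memory should leave a memorized pattern unchanged. In Hopfield's model [10] all patterns are written into one connection matrix, so the conditions that express this requirement depend on one another.

Lee, Kothari, and Shin [14] made this dependence their subject. They defined the information capacity $\mathbf I_\alpha$, for every level $\alpha\in[0,1]$, through the probability $\mathbf P(\mathbf S_m)$ that all $m$ patterns are stable. Their definition asks for the whole function $\mathbf P(\mathbf S_m)$, and not just the point where it drops. Equivalently, it asks how many sets of $m$ patterns Hebb's rule can store. Their estimate keeps the dependence at each neuron and treats different neurons as independent.

We answer the question at superlinear loads, where the dependence among neurons determines the answer. The formula in the abstract holds for even $n$ and polynomially bounded $m\ge n(\log n)^7$. It gives $\log\mathbf P(\mathbf S_m)$ up to a factor $1+o(1)$ whenever $\log(m/n)/\log\log n\to\infty$. Each of the $nm$ stability conditions fails with probability close to $1/2$ in this range. Yet meeting all of them costs only $o(nm)$ in the exponent.

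Although this probability is small, it controls a typical phenomenon. Suppose the network may choose which patterns to learn from a random pool of size $M$. Up to $M=cn^{5/2}\log n$, no choice stores more than $n(\log n)^{O(1)}$ patterns. For even $n$ and $n^{5/2}(\log n)^7\le M\le n^{O(1)}$, some choice stores more than $n^2$ of them, and no symmetric weights do better by more than a factor $O(\log n)$.

Section 2 describes the model. Section 3 reviews earlier estimates and lists the results that we quote. Section 4 proves the theorems, with one proof deferred to appendix A. Section 5 draws consequences and compares them with the heuristics, and section 6 concludes.

## 2. The Hopfield memory and its capacities

We write a state $v\in\{0,1\}^n$ as $x=2v-\mathbf 1\in\{\pm1\}^n$, where $\mathbf 1$ is the all-ones vector. Let $\mathbb S$ be the space of real symmetric $n\times n$ matrices with zero diagonal.

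**Definition 2.1.** The *Hebb matrix* of patterns $x^1,\dots,x^m$ is

$$W=\sum_{s=1}^m\big(x^s(x^s)^T-I\big)\in\mathbb S .$$

Fix $\omega\in\{0,1\}$. The input to neuron $i$ in state $x$ is $h_i(x)=(W(x+\omega\mathbf 1))_i$. For $\omega=1$ this equals $2(Wv)_i$, which is the $0/1$ model of [10, 14]. The choice $\omega=0$ is the $\pm1$ model. Everything below holds for both.

**Definition 2.2.** A state $x$ is *stable* for $W\in\mathbb S$ if $h_i(x)\ge0$ whenever $x_i=1$ and $h_i(x)<0$ whenever $x_i=-1$. The fraction of states that are stable is $q(W)$. A family of patterns is *storable* if each member is stable for the Hebb matrix of the family.

Let $\mathbf P(\mathbf S_m)$ be the probability that $m$ independent uniform patterns are storable.

**Definition 2.3** [14]. The *information capacity* $\mathbf I_\alpha$ is the largest $m$ with $\mathbf P(\mathbf S_m)\ge\alpha$.

**Definition 2.4.** A *pool* is a uniformly random $M$-element subset of $\{\pm1\}^n$. The *selection capacity* $\mathbf K_M$ is the size of its largest storable subset.

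Throughout, $n$ is sufficiently large and $L=\log n$. The letters $C,c$ denote positive constants that may change from line to line. They are absolute unless an exponent $\Gamma$ has been fixed, in which case they may depend on it. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. Relative entropy is written $D(\cdot\|\cdot)$.

## 3. Information capacity estimates

### 3.1 Earlier estimates and the present extension

Two heuristics give formulas for $\mathbf P(\mathbf S_m)$ in the $0/1$ model. The first treats all $nm$ conditions as independent [24]. With $\Phi$ the normal distribution function, it gives

$$\mathbf P(\mathbf S_m)\approx\Phi\big(\sqrt{n/2m}\big)^{nm}.\tag{3.1}$$

The second, due to Lee, Kothari, and Shin [14], accounts for a correlation close to $1/2$ between the inputs to one neuron. With that limiting value it reads

$$\mathbf P(\mathbf S_m)\approx\Big[\int\Phi\big(\sqrt{n/m}-z\big)^m\,d\Phi(z)\Big]^n.\tag{3.2}$$

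Both were intended for loads near the point where storage first fails.

Rigorous work on exact storage has concentrated on $m$ of order $n/\log n$ [2, 13, 18]. At linear loads it has concerned recall with errors [6, 19, 22]. For $m\gg n$, Zhao [25] studied the free energy, and Rocchi, Saad, and Tantari [20] studied networks that keep their self-connections. Special families of very many patterns can also be stored with designed weights [9]. These works do not estimate $\mathbf P(\mathbf S_m)$ at superlinear loads.

The closest mathematics concerns partial Hadamard matrices, that is, the event $W=0$. De Launey and Levin [4] counted them by Fourier inversion, and Davis [3] reached $m$ of order $n^3$. Ferber, Jain, and Zhao [7] obtained upper bounds by exposing one row at a time. We need less precision than an asymptotic count. However, we need it down to nearly linear $m$, and for an event that ties $W$ to each individual pattern.

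Our upper bound shows that, for $m\le n^2\log n$, storage forces $W$ close to a matrix of low rank, apart from a negligible event. It then bounds the probability of that collapse. The use of lazy test vectors there is in the spirit of Kahn, Komlós, and Szemerédi [12].

Our lower bound starts from patterns balanced on blocks of neurons and anneals away the crosstalk. The process is never shown to mix. We only need it to be locally stationary, an idea taken from Liu, Mohanty, Raghavendra, Rajaraman, and Wu [17]. The analysis of one move uses Fourier inversion for signed sums, as in [11], and the Gaussian shift argument of Banaszczyk [1].

### 3.2 Quoted results

Besides the Chernoff, Hoeffding, bounded differences, and Pinsker inequalities, we use the following.

**(F1)** (Spink [21].) A real quadratic polynomial has at most $\binom n{\lfloor n/2\rfloor}$ strict local maxima on the discrete $n$-cube.

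**(F2)** (Frankston, Kahn, Narayanan, and Park [8, Theorem 1.6].) Let $S$ be a random $m$-element subset of a finite set $\Omega$, with $\mathbf P(J\subseteq S)\le\sigma^{|J|}$ for every $J$. Then a uniformly random subset of $\Omega$ of any given size at least $C\sigma|\Omega|\log m$ contains a possible value of $S$, with probability tending to one as $m\to\infty$.

**(F3)** (Hanson–Wright; see [23].) Let $z$ have independent centered coordinates in $[-1,1]$, let $A$ be symmetric, and put $Q=z^TAz-\mathbf Ez^TAz$. Then
$$\mathbf P(|Q|\ge t)\le2\exp\big(-c\min(t^2/\|A\|_F^2,\ t/\|A\|)\big).$$
If $\|A\|\le c$, then $\mathbf Ee^Q\le e^{C\|A\|_F^2}$.

**(F4)** (Talagrand; see [15].) For the same $z$ and convex $1$-Lipschitz $f$, we have $\mathbf P(|f(z)-\mathbf Ef(z)|\ge t)\le Ce^{-ct^2}$.

**(F5)** (See [15].) Let $\theta$ have an even density $e^{-\Psi}$ on a centered Euclidean ball, with $\nabla^2\Psi\succeq aI$. Then $\mathbf P(|\langle\theta,g\rangle|> t\|g\|)\le2e^{-at^2/2}$ for every $g$.

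## 4. Capacity based on spectral collapse and annealing

### 4.1 The upper bound

**Proposition 4.1.** Every $W\in\mathbb S$ satisfies $q(W)\le\sqrt{2/(\pi n)}$.

**Proof.** The polynomial $\frac12(x+\omega\mathbf 1)^TW(x+\omega\mathbf 1)+\epsilon\sum_ix_i$ is affine in $x_i$, with slope $h_i(x)+\epsilon$. For small $\epsilon>0$, every stable state is therefore a strict local maximum. Apply (F1). ∎

In the next three propositions, assume $nL^7\le m\le n^2L$ and put

$$k=n^2L^3/m,\qquad r=\lceil n/L\rceil .$$

Thus $L^2\le k\le n/L^4$. Call a matrix $W$ *relevant* if, with probability at least $e^{-mk}$, the random patterns are storable and have Hebb matrix $W$. There are at most $(2m+1)^{n^2/2}$ possible Hebb matrices. Hence

$$\mathbf P(\text{storable, with a Hebb matrix that is not relevant})\le e^{-n^2L^3/2}.\tag{4.1}$$

**Proposition 4.2.** A relevant $W$ has $q(W)\ge e^{-k}$, and at most $32r$ of its eigenvalues exceed $32nL^8$ in absolute value.

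**Proof.** The first claim follows from $q(W)^m\ge e^{-mk}$. The second takes three steps.

*Step 1: a rough spectral bound.* Let $\lambda_j$ be the eigenvalues of $W$. Put $f(t)=\max(-1,\min(t,1))$ and $A=c_0f(W/m)$, with $c_0$ a small constant. By Markov's inequality and (F3), the probability that the Hebb matrix equals $W$ is at most

$$\exp\big(-\operatorname{tr}(AW)+Cm\|A\|_F^2\big)\le\exp\Big(-cm\sum_jf(\lambda_j/m)^2\Big).$$

Relevance therefore gives $\sum_j\min(1,\lambda_j^2/m^2)\le Ck$.

Write $W=W_1+W_2$, where $W_1$ is the spectral part with eigenvalues above $m$. Since $W\succeq-mI$ and $\operatorname{tr}W=0$,

$$\operatorname{rank}W_1\le Ck,\quad\|W_1\|\le mn,\quad\|W_2\|\le m,\quad\|W_2\|_F^2\le Ckm^2,\quad\operatorname{tr}W_2\le0.$$

*Step 2: comparing two stable states.* Let $x,x'$ be independent uniform states and $z=(x-x')/2$. If both are stable, then $z_i(Wz)_i\ge0$ for every $i$. In that case

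$$F(z):=\sum_i|z_i|\,|(Wz)_i|=z^TWz .$$

Divide the range of $W_1$ into cubes of side $1/n$. The projections of all states meet at most $e^{CkL}$ cubes. By Cauchy–Schwarz, with probability at least $q(W)^2e^{-CkL}$ the states $x,x'$ are both stable and project into the same cube. Then $z^TW_1z\le m$.

By (F3), $z^TW_2z\le mkL^2$ except with probability $2e^{-ckL^2}$. Consequently

$$\mathbf P\big(F(z)\le2n^2L^5\big)\ge e^{-CkL}.\tag{4.2}$$

*Step 3: many large eigenvalues make $F$ large.* Put $\eta=2nL^8$ and $t=n/L^3$, so that $\eta t=2n^2L^5$. The support $J$ of $z$ is a uniform subset of the neurons. Given $J$, we have $F(z)=\|W_{JJ}\varepsilon\|_1$ with $\varepsilon$ a uniform sign vector. Let $N(J)$ count the singular values of $W_{JJ}$ above $\eta$.

Suppose $N(J)>r$. Let $P$ be the corresponding spectral projection. Let $B=\eta W_{JJ}^{-1}P$, with the inverse taken on the range of $P$. Then $\|B\|\le1$ and $P\varepsilon=By$, where $y=W_{JJ}\varepsilon/\eta$.

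If $\|y\|_1\le t$, then at most $t$ entries of $y$ exceed $1$ in absolute value, and the squares of the others sum to at most $t$. So $P\varepsilon$ lies within $\sqrt t$ of the span of at most $t$ columns of $B$. For fixed columns this distance is $\|P'\varepsilon\|$, where $P'$ is a projection of rank at least $r-t$. By (F3) and a union bound,

$$\mathbf P(F\le\eta t\mid J)\le2(n+1)^te^{-cr}\le e^{-cr/2}.$$

Comparing with (4.2) gives $\mathbf P(N(J)\le r)\ge e^{-CkL}$. Adding one element to $J$ changes $N(J)$ by at most $2$. The bounded differences inequality then gives $\mathbf EN(J)\le r+C\sqrt{nkL}\le2r$.

Finally, assign the neurons independently and uniformly to four classes. A union of two classes is a uniform subset. Each of the sixteen resulting blocks of $W$ is a submatrix of $W_{JJ}$ for such a union $J$. For some assignment, the blocks therefore have at most $32r$ singular values above $\eta$ in total. Thus $W$ is a matrix of rank at most $32r$ plus a matrix of norm at most $16\eta$. ∎

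To bound the probability of this collapse we use the characteristic function

$$\psi(\Theta)=\mathbf E\exp(\tfrac{\mathrm i}2x^T\Theta x),\qquad\Theta\in\mathbb S .$$

For $\rho\le1/2$, let $z$ have independent coordinates, equal to $0$ with probability $1-\rho$ and to each of $\pm1$ with probability $\rho/2$. Define

$$R(\Theta,z)^2=\sum_{i:\,z_i=0}\sin^2\big(2(\Theta z)_i\big).$$

Let $y$ vanish on the support of $z$ and have independent uniform signs elsewhere. Then $y+z$ and $y-z$ are uniform states with coordinatewise correlation $1-2\rho\ge0$. The Walsh expansion shows that $|\mathbf Ef(x)|^2\le\mathbf Ef(y+z)\overline{f(y-z)}$ for any $f$. Hence

$$|\psi(\Theta)|^2\le\mathbf Ee^{2\mathrm iy^T\Theta z}\le\mathbf Ee^{-R(\Theta,z)^2/2},$$

and so

$$|\psi(\Theta)|\ge e^{-k}\quad\Longrightarrow\quad\mathbf P_z\big(R(\Theta,z)^2\le6k\big)\ge e^{-2k}-e^{-3k}\ge2e^{-3k}.\tag{4.3}$$

Let $\mathcal B(\rho,\kappa)$ be the set of $\Theta$ with $\mathbf P_z(R(\Theta,z)^2\le\kappa)\ge e^{-3k}$. Write $G_\sigma\in\mathbb S$ for a matrix with independent $\mathbf N(0,\sigma^2)$ entries above the diagonal.

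**Proposition 4.3.** Suppose $kL^2/n\le\rho\le1/L$, $1\le\kappa\le n$, and $\sigma^2\rho n\ge L^{-20}$. For every $\Theta_0\in\mathbb S$,

$$\mathbf P\big(\Theta_0+G_\sigma\in\mathcal B(\rho,\kappa)\big)\le(\kappa/n)^{n^2/4}L^{Cn^2}.$$

**Proof.** Draw independent copies $z^1,\dots,z^n$ of $z$. Call $z^t$ *fresh* if both of the following hold:

- It has at most $2\rho n$ nonzero entries.
- For each $i$ with $t+r\le i\le n$, its restriction to the first $i-1$ coordinates has squared distance at least $\rho r/4$ from the span of the restrictions of $z^1,\dots,z^{t-1}$.

That span has codimension at least $r$, so the expected squared distance is at least $\rho r\ge kL$. By (F4) and Chernoff's bound, given its predecessors, $z^t$ fails to be fresh with probability at most $Cne^{-ckL}\le e^{-3k}/2$.

Fix $\Theta\in\mathcal B(\rho,\kappa)$. With probability at least $(e^{-3k}/2)^n\ge e^{-n^2}$, every $z^t$ is fresh and satisfies $R(\Theta,z^t)^2\le\kappa$. By Fubini's theorem it suffices to fix a fresh sequence, put $\Theta=\Theta_0+G_\sigma$, and bound

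$$\mathbf P\Big(\sum_tR(\Theta,z^t)^2\le\kappa n\Big)\le e^{n^2}\,\mathbf E\prod_{(i,t)\in\Pi}\exp\Big(-\frac n\kappa\sin^2\big(2(\Theta z^t)_i\big)\Big).$$

Here $\Pi=\{(i,t):t+r\le i,\ z^t_i=0\}$, so $|\Pi|\ge n^2/2-Cn^2/L$.

Order $\Pi$ by decreasing $i$, and then by increasing $t$. The variables $(\Theta z^t)_i$ are jointly Gaussian. Those with first index above $i$ do not involve the entries $\Theta_{ij}$ with $j<i$. By freshness, each variable has conditional variance at least $\sigma^2\rho r/4\ge L^{-21}/4$ given its predecessors.

Its conditional density modulo $\pi/2$ is therefore at most $L^C$. So each factor has conditional expectation at most $L^C\sqrt{\kappa/n}$. Multiply these bounds and use $n^{Cn^2/L}=e^{Cn^2}$. ∎

**Proposition 4.4.** Let $W$ be the Hebb matrix of $m$ random patterns and let $A\in\mathbb S$. Put $\tau_1=nL^{17}$ and $m_1=\lceil n^2/L\rceil$.

(a) $\mathbf P(\|W-A\|_F\le n\sqrt{\tau_1})\le(n/m)^{n^2/4}L^{Cn^2}$.

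(b) If $m=m_1$, then $\mathbf P(W=A)\le n^{-n^2/2}L^{Cn^2}$.

**Proof.** (a) Take $\sigma^2=1/\tau_1$. The probability is at most

$$e^{n^2/4}\,\mathbf Ee^{-\|W-A\|_F^2/(4\tau_1)}\le e^{n^2/4}\,\mathbf E|\psi(G_\sigma)|^m .$$

By (4.3), the last expectation is at most $e^{-mk}+\mathbf P(G_\sigma\in\mathcal B(1/L,6k))$. Apply Proposition 4.3.

(b) Here $k\le L^4$. Let $\Xi\in\mathbb S$ have independent entries above the diagonal, uniform on $[0,2\pi)$. Fourier inversion gives

$$\mathbf P(W=A)\le e^{-mk}+\mathbf P(|\psi(\Xi)|\ge e^{-k}).$$

Let $G=G_{1/\sqrt n}$ be independent of $\Xi$. It has norm at most $3$ with probability at least $1/2$. By periodicity, the last probability is at most twice that of the event

$$\mathcal E=\{|\psi(\Xi+G)|\ge e^{-k},\ \|G\|\le3\}.$$

We apply (4.3) at two densities. Taking $\rho=1/L$ shows that $\Xi+G\in\mathcal B(1/L,6k)$ on $\mathcal E$. Now take $\rho=\rho_0=L^6/n$. We have $R(\Xi,z)\le R(\Xi+G,z)+2\|Gz\|$, and $\|z\|^2\le2L^6$ except with probability $e^{-cL^6}$. Hence also $\Xi\in\mathcal B(\rho_0,L^7)$ on $\mathcal E$.

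Adding an independent $G_1$ does not change the law of $\Xi$ modulo $2\pi$. So Proposition 4.3 bounds $\mathbf P(\Xi\in\mathcal B(\rho_0,L^7))$ by $n^{-n^2/4}L^{Cn^2}$. It gives the same bound for $\mathbf P(\Xi+G\in\mathcal B(1/L,6k)\mid\Xi)$. Multiply the two. ∎

**Theorem 4.1.** For all large $n$ and all $m\ge nL^7$,

$$\log\frac1{\mathbf P(\mathbf S_m)}\ge\frac{n^2}4\log\frac mn+\frac m2\log n-C(n^2\log L+m).$$

**Proof.** If $m\ge n^2L$, Proposition 4.1 gives $\mathbf P(\mathbf S_m)\le(2m+1)^{n^2/2}n^{-m/2}$. This suffices, because $n^2\log m=O(m)$.

Now let $m\le n^2L$. By (4.1) we may restrict attention to relevant matrices. Rounding eigenvalues and eigenvectors shows that the symmetric matrices of rank at most $32r$ and norm at most $mn$ have a Frobenius $1$-net of size $e^{CrnL}=e^{O(n^2)}$. By Proposition 4.2, the relevant matrices are covered by $e^{Cn^2}$ balls of radius $n\sqrt{\tau_1}$. Erasing diagonals puts the centers in $\mathbb S$.

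If $m\le m_1$, apply Proposition 4.4(a) to each ball and note that $mL=O(n^2)$.

If $m>m_1$, each ball contains at most $(C\tau_1)^{n^2/4}$ integer matrices. Fix one of them, $W$. The last $m-m_1$ patterns are stable for $W$ with probability at most $n^{-(m-m_1)/2}$. Given these patterns, the first $m_1$ must have a prescribed Hebb matrix. Proposition 4.4(b) yields

$$\mathbf P(\mathbf S_m)\le n^{n^2/4}\,n^{-m/2}\,n^{-n^2/2}L^{Cn^2}.$$

In this range $\log(m/n)=L+O(\log L)$, which finishes the proof. ∎

### 4.2 The lower bound

Fix $\Gamma$. Let $n$ be even and $nL^7\le m\le n^\Gamma$. Put

$$\ell=mL/n,\qquad\tau=n/L^6,\qquad p=1+nL^5/m .$$

If $n\le\ell$, let all neurons form one block. Otherwise divide them into blocks of even sizes between $\ell/4$ and $\ell$. Let $V$ be the space of vectors that sum to zero on each block. Let $\nu$ be the uniform law on $\mathcal C=V\cap\{\pm1\}^n$.

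There are at most $1+4n/\ell$ blocks, and a uniform state is balanced on a given block with probability at least $(2n)^{-1/2}$. Hence

$$(m+1)\log(2^n/|\mathcal C|)\le\tfrac12mL+C(m+n^2).\tag{4.4}$$

The matrix $\Sigma=\mathbf E_\nu xx^T$ has unit diagonal and vanishes on $V^\perp$. On $V$ it multiplies the coordinates in a block $B$ by $|B|/(|B|-1)$.

One can sample $\nu$ by choosing a uniform perfect matching in each block and giving matched neurons opposite random signs. Hoeffding's inequality then gives

$$\nu\big(|\langle\theta,x\rangle|> t\|\theta\|\big)\le2e^{-t^2/4}.\tag{4.5}$$

A *configuration* is a tuple $(x^0,\dots,x^m)\in\mathcal C^{m+1}$. The extra vector $x^0$ will become $\mathbf 1$ after a change of signs. Put $u_0=1/L$ and $u_s=1$ for $s\ge1$, and define

$$\Delta=\sum_{s=0}^mu_s\big(x^s(x^s)^T-\Sigma\big),\qquad H=\tfrac14\|\Delta\|_F^2 .$$

Then $\Delta\in\mathbb S$, and its rows lie in $V$. Call a configuration *good* if

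$$|\langle x^s,x^t\rangle|\le n/2\quad(s\ne t),\qquad\|\Delta x^s\|_\infty\le3n/L^2\quad(\text{all }s).$$

**Proposition 4.5.** In a good configuration, the coordinatewise products $x^0\odot x^s$, $1\le s\le m$, are distinct and storable.

**Proof.** They are distinct by the first condition. The Hebb matrix of $x^1,\dots,x^m$ is

$$W=m(\Sigma-I)+\Sigma/L-x^0(x^0)^T/L+\Delta .$$

On $V$, the first two terms together multiply coordinate $i$ by some $d_i\ge m/\ell=n/L$. Put $\chi=x^0_ix^s_i$. Since $1+\omega\chi\ge0$,

$$x_i^s\big(W(x^s+\omega x^0)\big)_i\ge d_i(1+\omega\chi)-\frac{\omega\chi n}L-\frac n{2L}-\frac{6n}{L^2}\ge\frac n{2L}-\frac{6n}{L^2}>0 .$$

Multiplying all vectors coordinatewise by $x^0$ leaves the left side unchanged and turns $x^0$ into $\mathbf 1$. ∎

We produce good configurations by annealing $H$. For distinct neurons $i,j$ in one block, the *move* $T_{ij}$ at inverse temperature $\beta$ is defined as follows. Consider all configurations obtained by exchanging coordinates $i$ and $j$ in some of the vectors $x^s$. Choose one with probability proportional to $e^{-\beta H}$.

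If $x_i\ne x_j$, let $g(x)$ be $x$ with coordinates $i,j$ set to zero. Otherwise let $g(x)=0$. The move does not change the vectors $g_s=u_sg(x^s)$. With $\varepsilon_s=x_i^s$, put

$$y=y^{ij}=\sum_{s=0}^m\varepsilon_sg_s .$$

Then $2y_l=\Delta_{il}-\Delta_{jl}$ for $l\ne i,j$. The move preserves $\Delta_{ij}$, the sums $\Delta_{il}+\Delta_{jl}$, and the entries outside rows and columns $i,j$. So it preserves $H-\|y\|^2$.

The move therefore draws $\varepsilon\in\{\pm1\}^{m+1}$ with probability proportional to $e^{-\beta\|y\|^2}$. Signs with $g_s=0$ are treated as dummy variables.

Call a measure $\mu$ on configurations *dominated* if, for all functions $F_s\ge0$ on $\mathcal C$,

$$\int\prod_sF_s(x^s)\,d\mu\le2\prod_s\|F_s\|_{L^p(\nu)}.\tag{4.6}$$

**Proposition 4.6.** There is a set of configurations, called *regular*, with the following properties.

(a) Every dominated measure gives its complement mass at most $e^{-n}$.

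(b) Apply a move $T_{ij}$ with $0<\beta\le2/\tau$ to a regular configuration $(x^s)$, and let $(\hat x^s)$ be the result. Let $\bar x$ denote $x$ with coordinates $i,j$ exchanged. For all $F_s\ge0$,

$$\mathbf E\prod_sF_s(\hat x^s)\le(1+e^{-cL^2})\prod_s\Big(\frac{F_s(x^s)^p+F_s(\bar x^s)^p}2\Big)^{1/p}.\tag{4.7}$$

For all $\xi\in\mathbb R^n$, the new value of $y$ satisfies

$$\mathbf Ee^{\langle\xi,y\rangle}\le2e^{\|\xi\|^2/(4\beta)}.\tag{4.8}$$

**Proof.** See appendix A. ∎

**Remark.** Each factor in the product on the right of (4.7) has the same $L^p(\nu)$ norm as $F_s$. The inequality can therefore be iterated over polynomially many moves without changing $p$.

**Proposition 4.7.** There is a probability measure $\mu$ on configurations with

$$D(\mu\|\nu^{m+1})\le\frac{n^2}4\log\frac m\tau+Cn^2,$$

and a dominated measure $\tilde\mu\le\mu$ that gives the good configurations mass at least $1-1/n$.

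**Proof.** *The schedule.* Let $\mathcal F_\beta(\mu)=D(\mu\|\nu^{m+1})+\beta\mathbf E_\mu H$, which is nonnegative. A move resamples from a conditional law of the Gibbs measure. The chain rule for relative entropy gives

$$\mathcal F_\beta(\mu)-\mathcal F_\beta(\mu T_{ij})=D(\mu\|\mu T_{ij}).$$

Start with $\mu=\nu^{m+1}$ and $\beta=1/m$. Each entry of $\Delta$ is then centered with variance at most $m+1$, so $\mathcal F_\beta(\mu)\le n^2$. Repeat the following two steps.

1. While some pair has $D(\mu\|\mu T_{ij})>(nm)^{-10}$, replace $\mu$ by $\mu T_{ij}$.
2. Stop if $\beta\ge1/\tau$. Otherwise multiply $\beta$ by $1+1/L$.

Since $H\le n^2(m+1)^2$, the total increase of $\mathcal F$ is polynomial in $n$. So is the number of moves. The schedule depends only on laws, and is therefore deterministic.

*Regularity.* Run the same schedule, but discard the mass on irregular configurations before each move. Call the resulting measures $\tilde\mu$. By (4.7) and induction, after $t$ moves (4.6) holds for $\tilde\mu$ with constant $(1+e^{-cL^2})^t\le2$.

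By Proposition 4.6(a), each discard removes mass at most $e^{-n}$. At all times, then, $\tilde\mu\le\mu$, and $\tilde\mu$ gives the regular configurations mass at least $1-e^{-n/2}$.

*The entropy.* Integrate (4.8) over $\xi\sim\mathbf N(0,(2\beta/L)I)$. This gives $\mathbf Ee^{\beta\|y\|^2/L}\le2(1-1/L)^{-n/2}$. By Jensen's inequality, after a move from a regular configuration,

$$\mathbf E\|y^{ij}\|^2\le(1+C/L)\,\frac n{2\beta}.\tag{4.9}$$

Whenever step 1 ends, Pinsker's inequality puts $\mu$ within total variation distance $(nm)^{-5}$ of every $\mu T_{ij}$. Since $\|y^{ij}\|^2\le n(m+1)^2$, the bound (4.9) then holds under $\mu$ itself, for every pair.

The rows $\Delta_i$ with $i$ in a block $B$ sum to zero. Summing over ordered pairs,

$$4\sum_{i\ne j\in B}\|y^{ij}\|^2=2|B|\sum_{i\in B}\|\Delta_i\|^2-2\sum_{i,j\in B}\Delta_{ij}^2\ge2(|B|-1)\sum_{i\in B}\|\Delta_i\|^2 .$$

With (4.9), this gives $\mathbf E_\mu H\le(1+C/L)n^2/(4\beta)$. Each increase of $\beta$ thus raises $\mathcal F$ by at most $(1+C/L)n^2/(4L)$. There are at most $1+(L+1)\log(m/\tau)$ increases, and $\log(m/\tau)=O(L)$. The entropy bound follows.

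*Goodness.* At the end $\beta\ge1/\tau$. For fixed $\xi$, (4.8) bounds the probability that $|\langle\xi,y^{ij}\rangle|>L\sqrt\tau\,\|\xi\|$ by $4e^{-L^2}$. Take for $\xi$ the coordinate vectors, and the vectors $x^s$ with coordinates $i,j$ set to zero. The move $T_{ij}$ changes none of these.

Transfer the bounds from $\mu T_{ij}$ to $\mu$ as before, and sum over pairs. With $\mu$-probability at least $1-n^{-2}$, all pairs and all $s$ satisfy

$$\|y^{ij}\|_\infty\le L\sqrt\tau,\qquad|\langle y^{ij},x^s\rangle|\le L\sqrt{n\tau}=n/L^2 .$$

For fixed $l$ and $B$, the entries $\Delta_{il}$ with $i\in B\setminus\{l\}$ sum to zero and differ pairwise by at most $2L\sqrt\tau$. So every entry of $\Delta$ is at most $2L\sqrt\tau$ in absolute value. For $i,j$ in one block it follows that

$$|(\Delta x^s)_i-(\Delta x^s)_j|\le2|\langle y^{ij},x^s\rangle|+2|\Delta_{ij}|\le3n/L^2 .$$

Since $\Delta x^s$ sums to zero on each block, $\|\Delta x^s\|_\infty\le3n/L^2$.

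Finally, apply (4.6) to indicators of points. The marginal of $\tilde\mu$ on $(x^s,x^t)$ has density at most $2\cdot2^{2n(p-1)}=e^{o(n)}$ with respect to $\nu^2$. By (4.5), the event $|\langle x^s,x^t\rangle|>n/2$ has $\tilde\mu$-mass at most $e^{-cn}$. A union bound completes the proof. ∎

**Theorem 4.2.** Fix $\Gamma$. For large even $n$ and $n(\log n)^7\le m\le n^\Gamma$,

$$\log\frac1{\mathbf P(\mathbf S_m)}=\frac{n^2}4\log\frac mn+\frac m2\log n+O(n^2\log\log n+m).$$

**Proof.** Theorem 4.1 is one half. For the other, let $\mathcal G$ be the set of good configurations. The data processing inequality gives

$$\mu(\mathcal G)\log\frac1{\nu^{m+1}(\mathcal G)}\le D(\mu\|\nu^{m+1})+\log2 .$$

By Proposition 4.7, $\log(1/\nu^{m+1}(\mathcal G))\le\frac{n^2}4\log\frac mn+Cn^2\log L$.

Now let $x^0,\dots,x^m$ be independent and uniform on the whole cube. They form a good configuration with probability $(|\mathcal C|/2^n)^{m+1}\nu^{m+1}(\mathcal G)$. The products $x^0\odot x^s$ are independent uniform patterns. Apply Proposition 4.5 and (4.4). ∎

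### 4.3 The selection capacity

**Theorem 4.3.** Each of the following holds with probability tending to one.

(a) For suitable absolute constants $c,C$, if $n\le M\le cn^{5/2}\log n$, then

$$\Big\lfloor\frac n{10\log n}\Big\rfloor\le\mathbf K_M\le n(\log n)^C .$$

(b) Fix $\Gamma$. If $n$ is even and $n^{5/2}(\log n)^7\le M\le n^\Gamma$, then

$$\frac{cM}{\sqrt n\,\log n}\le\mathbf K_M\le\frac M{\sqrt n}.$$

Moreover, no matrix in $\mathbb S$ has more than $M/\sqrt n$ stable states in the pool.

**Proof.** (a) Polynomially many independent patterns are distinct with probability $1-o(1)$. By Theorem 4.1, for $nL^7\le m\le M$ the logarithm of the expected number of storable $m$-subsets of the pool is at most

$$m\log\frac{CM}{m\sqrt n}-\frac{n^2}4\log\frac mn+Cn^2\log L .$$

If $m\le n^2/L$, the first term is $O(n^2)$. The whole expression is then below $-n^2$ once $m\ge nL^{C'}$, for a large constant $C'$. If $m\ge n^2/L$, the first term is at most $CM/\sqrt n\le n^2L/8$, for $c$ small. The expression is again below $-n^2$. Summing over $m$ proves the upper bound.

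For the lower bound, take $m=\lfloor n/(10L)\rfloor$ independent patterns. Given $x^s$, the input to neuron $i$ is proportional to $ax_i^s$ plus a sum of $a(m-1)$ independent signs. Here $a=n-1$ if $\omega=0$, and $a$ is the number of other active neurons if $\omega=1$. Except with probability $e^{-cn}$ we have $a\ge0.49n$. Hoeffding's inequality then bounds the failure probability by $e^{-a/(2m)}\le n^{-2.4}$. Sum over $i$ and $s$.

(b) Put $m=\lfloor c_0M/(\sqrt nL)\rfloor$, with $c_0$ a small constant. Then $m\ge n^2L^5$. In section 4.2 there is a single block, and $|\mathcal C|^{-1/p}\le2/|\mathcal C|$.

Take $\tilde\mu$ from Proposition 4.7. Some $u\in\mathcal C$ has $\tilde\mu(\mathcal G,\ x^0=u)\ge1/(2|\mathcal C|)$. Condition on this event and put $S=\{u\odot x^s:1\le s\le m\}$. By Proposition 4.5, $S$ is a storable set of size $m$. For a fixed set $J$ of $j\ge1$ states, (4.6) gives

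$$\mathbf P(J\subseteq S)\le m^j\cdot4|\mathcal C|\Big(\frac2{|\mathcal C|}\Big)^{j+1}\le\Big(\frac{Cm\sqrt n}{2^n}\Big)^j .$$

By (F2), a pool of size at least $Cm\sqrt n\log m$ contains a possible value of $S$ with probability tending to one. Our pool is that large when $c_0$ is small.

It remains to treat arbitrary weights, which we do by sample compression [16]. Suppose a subset $S$ of the pool is stable for some matrix in $\mathbb S$. After scaling, the strict inequalities $h_i<0$ may be replaced by $h_i\le-1$. Let $W(S)$ be the solution of this linear system with least Frobenius norm. By the optimality conditions and Carathéodory's theorem, $W(S)=W(S')$ for some $S'\subseteq S$ with $|S'|\le\binom n2$.

List the pool in random order. There are at most $(M+1)^{n^2}$ choices for the positions of $S'$. Given the patterns in those positions, the number of other patterns stable for $W(S')$ is hypergeometric. By Proposition 4.1 its mean is at most $0.81M/\sqrt n$, so it exceeds $0.9M/\sqrt n$ with probability at most $e^{-cM/\sqrt n}$. Since $M/\sqrt n\ge n^2L^7$, a union bound finishes the proof. ∎

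## 5. Results

Table 1 compares Theorem 4.2 with the two heuristics, extrapolated to superlinear loads. The true order lies strictly between them.

| Method | $m=n^\gamma$, $1<\gamma<2$ | $m=an^2$ | $m=n^\gamma$, $\gamma>2$ |
| :-- | :-: | :-: | :-: |
| Independent conditions (3.1) | $nm\log2$ | $nm\log2$ | $nm\log2$ |
| Independent neurons (3.2) | $n\log m$ | $n\log m$ | $n\log m$ |
| Theorem 4.2 | $\frac{\gamma-1}4n^2\log n$ | $(\frac14+\frac a2)n^2\log n$ | $\frac m2\log n$ |

Table 1: The leading term of $\log(1/\mathbf P(\mathbf S_m))$ for even $n$.

Inverting the last row gives the information capacity at the corresponding levels.

**Corollary 5.1.** Let $n$ be even and $\alpha=\exp(-tn^2\log n)$, with $t>0$ fixed. Then

$$\mathbf I_\alpha=\begin{cases}n^{1+4t}(\log n)^{O(1)},&t\le1/4,\\ (2t-\tfrac12+o(1))\,n^2,&t>1/4.\end{cases}$$

**Proof.** Theorem 4.2 shows that a value of $m$ of the stated size is admissible. The bound in Theorem 4.1 increases with $m$ and excludes all values beyond the stated range. ∎

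Typical families are also close to storable ones.

**Corollary 5.2.** Under the hypotheses of Theorem 4.2, with probability tending to one, $m$ random patterns can be made storable by changing a fraction $O\big(\sqrt{(n/m+1/n)\log n}\big)=o(1)$ of their bits.

**Proof.** Apply the bounded differences inequality to the Hamming distance from the storable families. With probability tending to one, this distance is at most $C\sqrt{nm\log(1/\mathbf P(\mathbf S_m))}$. ∎

The proof also describes the networks that succeed.

**Corollary 5.3.** Let $n$ be even and $nL^7\le m\le n^2L$, and condition on the patterns being storable. With probability tending to one, all but $O(n/L)$ eigenvalues of the Hebb matrix are $O(nL^8)$. Moreover, the network has at least $2^n\exp(-n^2L^3/m)$ stable states.

**Proof.** Theorem 4.2 gives $\mathbf P(\mathbf S_m)\ge e^{-n^2L^2}$. By (4.1), the Hebb matrix is relevant with conditional probability tending to one. Apply Proposition 4.2. ∎

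Without conditioning, a typical eigenvalue has order $\sqrt{nm}$. The last assertion is a caution about using stability as the definition of a memory: at these loads, a network that stores every pattern typically has $2^{n-o(n)}$ other stable states.

## 6. Conclusion

For an even number of neurons, we have found the leading term of $\log\mathbf P(\mathbf S_m)$ at every load $m=n^\gamma$ with $\gamma>1$. The answer is the sum of two costs. Suppressing the crosstalk costs $\frac{n^2}4\log\frac mn$ for the whole network, and lying in the set of stable states costs $\frac12\log n$ per pattern. Their competition with the number of available choices makes the selection capacity jump at pool size $n^{5/2}$, up to logarithmic factors.

The constant at linear load $m=\Theta(n)$ is not determined here, and the lower bound has been proved only for even $n$. Theorem 4.3 leaves logarithmic gaps in the location of the jump and in the capacity on each side. Its proof also gives no efficient way to find the large storable subset.

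## Appendix A. Regular configurations and Proposition 4.6

Fix a pair $i,j$ in one block, and let $V'=\{\theta\in V:\theta_i=\theta_j=0\}$. Every $g(x)$ lies in $V'$. In this appendix, blocks are taken with $i,j$ removed. Their sizes are still even.

Let $\Lambda$ be the orthogonal projection onto $V'$ of the set of vectors $\frac\pi2z$, where $z\in\mathbb Z^n$, $z_i=z_j=0$, and $\sum_lz_l$ is even. Then $\langle\zeta,g(x)\rangle\in\pi\mathbb Z$ for all $\zeta\in\Lambda$. Every point of $V'$ is within $C\sqrt n$ of $\Lambda$.

By adding integer constants on blocks, we can represent $\zeta\in\Lambda$ by a $z$ whose block averages lie in $[-\frac12,\frac12]$. Each $|z_l|$ is then at most twice the distance from $z_l$ to its block average, so $\|z\|\le2\|\zeta\|$. Nonzero points of $\Lambda$ therefore have norm at least $1/2$, and

$$\sum_{\zeta\in\Lambda\setminus\{0\}}e^{-\tau\|\zeta\|^2/16}\le\sum_{z\in\mathbb Z^n\setminus\{0\}}e^{-\tau\|z\|^2/64}\le e^{-c\tau}.\tag{A.1}$$

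**Lemma A.1.** For $\theta\in V'$, we have $\mathbf E_\nu\sin^2\langle\theta,g(x)\rangle\ge c\min(1,\operatorname{dist}(\theta,\Lambda)^2)$.

**Proof.** Condition on $x_i\ne x_j$, which has probability at least $1/2$. Then $g=g(x)$ is a uniform sign vector balanced on each block. Let $\delta=\mathbf E\sin^2\langle\theta,g\rangle$. We may assume that $\delta$ is below a small constant.

Sample $g$ through random matchings. Let $Y$ be the sum of $\sin^2(2(\theta_l-\theta_{l'}))$ over matched pairs $\{l,l'\}$. Averaging over the signs gives

$$1-2\delta=\mathbf E\cos(2\langle\theta,g\rangle)\le\mathbf Ee^{-Y/2}.$$

Two distinct pairs are both matched with probability at most three times the product of their probabilities. Hence $\mathbf EY^2\le\mathbf EY+3(\mathbf EY)^2$. By Cauchy–Schwarz,

$$2\delta\ge\mathbf E\frac Y{2+Y}\ge\frac{\mathbf EY}{3+3\mathbf EY},$$

so $\mathbf EY\le C\delta$.

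In each block choose the $l'$ that minimizes $\sum_l\sin^2(2(\theta_l-\theta_{l'}))$. These minima sum to at most $2\mathbf EY$. Round each $\theta_l-\theta_{l'}$ to a multiple of $\pi/2$. This puts $\theta$ within $C\sqrt\delta$ of the projection of some $\frac\pi2z$ with $z$ integral.

Let $\theta'$ be the difference. If $\sum_lz_l$ were odd, then $\delta=\mathbf E\cos^2\langle\theta',g\rangle\ge1-C\delta$, which is impossible. Hence $\operatorname{dist}(\theta,\Lambda)\le C\sqrt\delta$. ∎

**Definition.** A configuration is *regular* if the following hold, where $c_1$ is a small constant.

**(R1)** $\sum_{s\in J}\langle\theta,x^s\rangle^2\le m\|\theta\|^2/\sqrt L$ for every $\theta\in\mathbb R^n$ and every index set $J$ with $|J|\le m/L$.

**(R2)** $\sum_{s\ge1}\sin^2\langle\theta,g(x^s)\rangle\ge c_1m/L^2$ for every pair $i,j$ in one block and every $\theta\in V'$ with $\operatorname{dist}(\theta,\Lambda)\ge1/L$.

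**Proof of Proposition 4.6(a).** Since $p\le2$, (4.6) also holds with $L^2$ norms.

For a unit vector $\theta$, (4.5) shows that $\exp(\langle\theta,x\rangle^2/16)$ has $L^2(\nu)$ norm at most $2$. So, for fixed $J$, the sum in (R1) exceeds $m/(4\sqrt L)$ on a set of mass at most $2^{1+m/L}e^{-m/(64\sqrt L)}$. Sum over the at most $e^{Cm(\log L)/L}$ sets $J$ and over a $\frac12$-net of the sphere of size $5^n$. Thus (R1) fails with mass at most $e^{-cm/\sqrt L}$.

For $0\le f\le1$, apply (4.6) with $F_s=e^{-f}$ for $s\ge1$. It shows that $\sum_{s\ge1}f(x^s)\le\frac14m\mathbf E_\nu f$ has mass at most $2\exp(-m\mathbf E_\nu f/6)$. Take $f=\sin^2\langle\theta,g(\cdot)\rangle$ and use Lemma A.1.

By periodicity, (R2) need only be checked for $\|\theta\|\le C\sqrt n$. An $n^{-2}$-net of the admissible $\theta$ has size $e^{CnL}$ and approximates the sum within $o(m/L^2)$. Thus (R2) fails with mass at most $e^{CnL-cm/L^2}$. The two bounds sum to less than $e^{-n}$. ∎

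Now fix a regular configuration, a pair $i,j$, and $0<\beta\le2/\tau$. Let $\theta\sim\mathbf N(0,2\beta I)$ on $V'$, and put $\phi_s=\langle\theta,g_s\rangle$. Since $e^{-\beta\|y\|^2}=\mathbf E_\theta e^{\mathrm i\langle\theta,y\rangle}$, the normalizing constant of the move is

$$Z=\mathbf E_\varepsilon e^{-\beta\|y\|^2}=\mathbf E_\theta\prod_s\cos\phi_s ,$$

where $\mathbf E_\varepsilon$ averages over uniform signs.

Fix an even, $\pi$-periodic, smooth function $U$ such that

$$U=-\log\cos\ \text{ on }[-1,1],\qquad c\sin^2\phi\le U(\phi)\le-\log|\cos\phi|\ \text{ for all }\phi .$$

A smooth truncation of $-\log|\cos|$ will do. Call $b\in[0,1]^{m+1}$ *admissible* if $\sum_s(1-b_s)\le m/L^3$. Put

$$N(b)=\mathbf E_\theta\exp\Big(-\sum_sb_sU(\phi_s)\Big),$$

and let $Q_b$ be the law of $\theta$ reweighted by this integrand. Restricting to $\|\theta\|\le(nm)^{-1/2}$ shows that

$$N(b)\ge e^{-CnL}.\tag{A.2}$$

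**Lemma A.2.** For admissible $b$, with $Q_b$-probability at least $1-e^{-cL^2}$ we have $|\phi_s|\le L\sqrt{n/m}$ for all $s$.

**Proof.** We divide $V'$ into three regions.

Where $\operatorname{dist}(\theta,\Lambda)\ge1/L$, (R2) and admissibility bound the integrand by $e^{-cm/L^2}$. By (A.2), this region has $Q_b$-probability at most $e^{-n}$.

Next consider the ball of radius $1/L$ about a nonzero $\zeta\in\Lambda$. Translation by $\zeta$ from the central ball leaves the factors with $s\ge1$ unchanged. It changes the factor with $s=0$ by at most a constant, because $U$ is bounded. It multiplies the Gaussian density by at most $e^{-\|\zeta\|^2/(8\beta)}\le e^{-\tau\|\zeta\|^2/16}$. By (A.1), these balls together have probability at most $Ce^{-c\tau}$.

Finally, let $\|\theta\|\le1/L$. By (R1), at most $m/L^2$ indices have $|\phi_s|>1$. At most $2m/L^3$ have $b_s<1/2$. Let $J$ consist of these indices and the index $0$. Outside $J$ we have $b_sU''(\phi_s)\ge1/2$, and everywhere $U''\ge-C$.

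Applying (R2) to vectors of norm $1/L$ gives $\sum_{s\ge1}g_sg_s^T\succeq c_1mI$ on $V'$. By (R1), the Hessian of the negative log-density of $Q_b$ is therefore at least

$$\frac12\sum_{s\ge1}g_sg_s^T-C\sum_{s\in J}g_sg_s^T\succeq\Big(\frac{c_1}2-\frac C{\sqrt L}\Big)mI .$$

The density is even and $\|g_s\|\le\sqrt n$. Apply (F5) on the central ball and sum over $s$. ∎

**Proof of Proposition 4.6(b).** On the event in Lemma A.2 we have $\prod_s\cos\phi_s=\exp(-\sum_sU(\phi_s))$. Elsewhere the right side bounds the absolute value of the left. Hence

$$Z\ge(1-2e^{-cL^2})N(\mathbf 1).\tag{A.3}$$

On the same event, $U(\phi_s)\le nL^2/m$. So every admissible $b$ satisfies

$$N(b)\le(1+2e^{-cL^2})\exp\Big(\frac{nL^2}m\sum_s(1-b_s)\Big)N(\mathbf 1).\tag{A.4}$$

To prove (4.8), we may replace $\xi$ by its projection onto $V'$. Completing the square gives

$$\mathbf Ee^{\langle\xi,y\rangle}=\frac{e^{\|\xi\|^2/(4\beta)}}Z\,\mathbf E_\varepsilon e^{-\beta\|y-\xi/(2\beta)\|^2}.$$

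The shift only inserts a phase into the Fourier representation. The last expectation is therefore at most $\mathbf E_\theta\prod_s|\cos\phi_s|\le N(\mathbf 1)$. Now (A.3) gives (4.8).

To prove (4.7), regard $F_s(\hat x^s)$ as a function of $\varepsilon_s$. By homogeneity we may take it to be $1+a_s\varepsilon_s$, with $|a_s|\le1$. A function $F\ge0$ of mean one satisfies $\log\mathbf EF^p\ge(p-1)\mathbf EF\log F$, by Jensen's inequality. Here $\mathbf EF\log F\ge a_s^2/2$. So the product on the right of (4.7) is at least

$$\exp\Big(\frac{nL^5}{4m}\sum_sa_s^2\Big).\tag{A.5}$$

Since $U$ is bounded and $\sin^2\le CU$, there is a constant $C_1$ such that

$$|\cos\phi+\mathrm ia_s\sin\phi|\le e^{-b_sU(\phi)},\qquad b_s=\max(0,1-C_1a_s^2).$$

Suppose first that $C_1\sum_sa_s^2\le m/L^3$. Then $b$ is admissible. By (A.3) and (A.4), the left side of (4.7) is

$$\frac1Z\,\mathbf E_\theta\prod_s(\cos\phi_s+\mathrm ia_s\sin\phi_s)\le\frac{N(b)}Z\le(1+e^{-cL^2})\exp\Big(\frac{C_1nL^2}m\sum_sa_s^2\Big).$$

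Comparison with (A.5) proves (4.7) in this case.

Otherwise, (A.5) is at least $e^{cnL^2}$. The left side of (4.7) is at most $1/Z$, which is at most $e^{CnL}$ by (A.2) and (A.3). This proves (4.7) in the remaining case. ∎
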